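# Dynamic Vehicle Routing using Fluid Value Functions, with a Disproof of the Bertsimas–van Ryzin Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic traveling repairman problem, demands appear at random in the plane and wait for a vehicle. The best known policies for heavy traffic let demands accumulate and then clear them along shortest tours. *Can any policy do better?* Bertsimas and van Ryzin conjectured in 1993 that none can, and their bound is now often quoted as a theorem. We show that it is false, by postponing demands in unusually sparse regions. We also show that the optimal waiting time has an exact heavy-traffic constant, characterize this constant by dynamic programming, and construct policies that attain it.

## 1. Introduction

The dynamic traveling repairman problem of Bertsimas and van Ryzin [4] is the basic queueing model for fleets that serve requests in real time. Demands arrive at rate $\lambda$, at locations with density $f$. Each needs a visit from one of $m$ vehicles of unit speed. On-site work occupies a fraction $\rho$ of the fleet's time, so only the fraction $1-\rho$ is left for travel. As $\rho\uparrow1$, the backlog must grow until consecutive stops are close together.

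It is known that the optimal mean waiting time is then of the order of

$$
\gamma^2\,\frac{\lambda\big(\int f^{2/3}\big)^3}{m^2(1-\rho)^2}. \tag{1.1}
$$

The constant $\gamma$ is the subject of this paper. In [5] a lower bound is proved with $\gamma=2/(3\sqrt\pi)\approx0.376$. Policies are given there with $\gamma=\beta/\sqrt2\approx0.504$, where $\beta$ is the Euclidean traveling salesman constant, and these policies are conjectured to be asymptotically optimal.

### 1.1 Main contributions

We prove that the optimal waiting time is asymptotic to (1.1) for a universal constant $\gamma_*$, and that

$$
\frac{2}{3\sqrt\pi}<\gamma_*<\frac{\beta}{\sqrt2}.
$$

Hence the conjecture fails, for every fleet size and every continuous positive density. The classical lower bound is not tight either. The constant $\gamma_*$ is obtained from a sequence of finite-horizon dynamic programs, whose solutions give asymptotically optimal routing policies.

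The two strict inequalities rest on rare configurations, and the gaps we certify are extremely small. We do not determine the numerical value of $\gamma_*$.

### 1.2 Routing and speed scaling

Our formulation resembles the study of processor speed scaling by Chen, Huang, Kulkarni, Unnikrishnan, Zhu, Mehta, Meyn and Wierman [9]. They consider the recursion $X(t+1)=X(t)-U(t)+A(t+1)$, with a cost that adds queue length to power. They insert the value function of a fluid model into the stochastic dynamic programming equation, and judge the approximation by its Bellman error.

Routing in a small region obeys the same recursion, with point sets in place of numbers and tour length in place of power. The optimal cost of its fluid model corresponds exactly to the conjectured constant. In [9] the Bellman error is of lower order than the cost. Here it is negative and of the same order, so one step of policy improvement changes the leading constant. The improved policy puts a price on each demand, and postpones a group of demands when this saves more travel than their total price.

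### 1.3 Related work

The conjectured lower bound appears as an established result in the robotics literature [7, 14], where it is attributed to the thesis of Xu [17]. We have not examined the argument in the thesis. Theorem 3.3 shows that the bound, as quoted, cannot hold over all non-anticipative policies.

Approximate value functions give heavy-traffic optimal policies for scheduling [13] and matching [8], in models with finitely many buffers. Short paths through part of a random point set are studied in static settings in [1, 6]. Prize-collecting routes are used as a dispatching heuristic in [2].

Several of our tools are borrowed. Cutting and patching tours goes back to [3, 11]; see [15]. Rare local configurations were used to separate Euclidean constants by Frieze and Pegden [10]. Pricing a shared resource to decouple a control problem is Whittle's relaxation [16]. Our count of close pairs refines the nearest-neighbor bound of [5].

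### 1.4 Paper organization

Sec. 2 introduces a Markov decision process (MDP) for a single cell, and two approximations to its value function. Sec. 3 describes the routing model and states the main theorem, and Sec. 4 concludes. Proofs are in the appendices.

## 2. Optimal control of a cell

### 2.1 The MDP model

**Tour lengths.** For a finite set $u$ in the plane, let $\ell(u)$ be the length of a shortest closed curve through $u$, with $\ell(u)=0$ if $|u|\le1$. We use two classical facts [3, 15].

* There is an absolute constant $C$ such that $\ell(u)\le CL\sqrt{|u|}$ whenever $u\subset[0,L]^2$.
* There is a constant $\beta\in(0.62,0.93)$ such that a Poisson set $A$ of intensity $\theta$ in $[0,L]^2$ satisfies

$$
\mathsf E\,\ell(A)=(\beta+o(1))L^2\sqrt\theta,\qquad \theta L^2\to\infty. \tag{2.1}
$$

**Dynamic programming equations.** Fix an integer $n\ge1$ and put

$$
L=n^2,\qquad \tau=1/n,\qquad K=L/\tau=n^3 .
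$$

Demands arrive in the cell $[0,L]^2$ during the window $(0,L]$, as a Poisson process of unit intensity in space and time. Their mean number is $n^6$. Let $A(k)$ be the set of locations that arrive in $((k-1)\tau,k\tau]$.

At step $k$ the controller removes a subset $U(k)$ of the current set $X(k)$. Thus $X(1)=A(1)$ and

$$
X(k+1)=\big(X(k)\setminus U(k)\big)\cup A(k+1),\qquad 1\le k<K.
$$

The cell must be emptied at the last step, so $U(K)=X(K)$. The one-step cost is

$$
c(x,u)=\tau|x|+\ell(u).
$$

The value functions are given by $V_K(x)=c(x,x)$ and

$$
V_k(x)=\min_{u\subset x}\Big\{c(x,u)+\mathsf E\,V_{k+1}\big((x\setminus u)\cup A(k+1)\big)\Big\}. \tag{2.2}
$$

The optimal cost per demand is $\eta_n=n^{-6}\,\mathsf E V_1(A(1))$. By backward induction, the minimizers in (2.2) attain this cost. No controller does better, even with side information, provided that future arrivals are independent of what it knows.

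**Proposition 2.1.** *The limit $\eta^*=\lim_n\eta_n$ exists, and $|\eta_n-\eta^*|=O(1/n)$.*

### 2.2 Approximation architectures

**Fluid model.** Replace the point set by a density $\theta$, which grows at unit rate and incurs holding cost $\theta$. Following (2.1), a *sweep* resets the density to zero at cost $\beta\sqrt\theta$. Sweeping at level $\theta$ has average cost $\theta/2+\beta/\sqrt\theta$. The best level and the resulting cost are

$$
\theta^\circ=\beta^{2/3},\qquad \eta^{\rm F}=\tfrac32\beta^{2/3}.
$$

The fluid relative value function is

$$
J(\theta)=\eta^{\rm F}\theta-\tfrac12\theta^2,\qquad 0\le\theta\le\theta^\circ. \tag{2.3}
$$

It satisfies $\theta+J'(\theta)=\eta^{\rm F}$ and $J(\theta)\le\beta\sqrt\theta$, with equality at $\theta^\circ$.

To first order, $J$ values a set $r$ left behind by a sweep at $J'(0)|r|$. The myopic decision for this approximation therefore solves a prize-collecting tour problem. For a general price $p$, define

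$$
\mathcal E_p(x)=\min_{r\subset x}\big\{\ell(x\setminus r)+p|r|\big\}-\ell(x)\le0. \tag{2.4}
$$

With $p=J'(0)$, this is the Bellman error of the linearized approximation at a sweep, measured against the fluid decision $r=\emptyset$. The next result shows that the error is proportional to the area of the cell, whatever the price.

**Proposition 2.2.** *For each $p\ge0$ there is $q>0$ such that, for all large $L$, a Poisson set $A$ in $[0,L]^2$ of intensity $\theta\in[\frac12,1]$ satisfies*

$$
\mathsf E\,\mathcal E_p(A)\le-qL^2 .
$$

Since $p$ is arbitrary, the fluid price can be replaced by a rigorous upper bound on the cost of postponing a demand. Using the resulting myopic rule on every other sweep gives the following.

**Proposition 2.3.** $\eta^*<\eta^{\rm F}$.

**A basis of pairs.** For a lower bound we keep the form of (2.3), but let the quadratic term depend on distances. Put

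$$
z=(3/\pi)^{1/3},\qquad \varphi(s)=(z-s)^+,\qquad h(x)=z|x|-\sum_{\{y,y'\}\subset x}\varphi(\|y-y'\|).
$$

The choice of $z$ gives $\int_{\mathbb R^2}\varphi(\|y\|)\,dy=1$. On a large Poisson set of intensity $\theta$, the mean of $h$ per unit area is therefore close to $z\theta-\theta^2/2$.

The slack in the Bellman inequality for $h$ comes from long tour edges, and from close pairs that are not tour edges. Discarding the slack gives $\eta^*\ge z$, which corresponds to the lower bound of [5]. No policy can make the slack vanish.

**Proposition 2.4.** $\eta^*>z$.

## 3. Vehicle routing model

### 3.1 The model

The following assumptions are in force throughout.

**A1.** Demands arrive in $[0,1]^2$ as a Poisson process of intensity $\lambda f(y)\,dy\,dt$. The probability density $f$ is continuous and strictly positive. The system starts empty.

**A2.** There are $m$ vehicles, each with speed at most one. A demand is served when a vehicle stays at its location, without interruption, for a time $\bar s\sigma$. The variables $\sigma$ are i.i.d. with mean one and finite variance. They are independent of the arrivals, and are not revealed before service begins.

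**A3.** We consider a sequence of systems in which $m$, $f$ and the law of $\sigma$ are fixed, $\lambda$ is bounded away from zero, $\rho=\lambda\bar s/m<1$, and

$$
\delta:=m(1-\rho)/\lambda\to0 .
$$

The number $\delta$ is the travel distance available per demand. Assumption A3 includes the limit $\rho\uparrow1$ with $\bar s$ fixed, and also the limit $\lambda\to\infty$ with $\bar s=0$.

A policy may use the observed history and independent randomization. Let $\mathcal X(t)$ be the set of demands waiting for service to begin. For continuous $g\ge0$ define

$$
N(g)=\limsup_{t\to\infty}\frac1t\int_0^t\mathsf E\sum_{y\in\mathcal X(s)}g(y)\,ds .
$$

The mean waiting time is defined by Little's formula, $W=N(1)/\lambda$, and $W^*$ is its infimum over policies. Including the on-site time would not affect any limit below, since $\lambda\delta^2\bar s\to0$.

Policies that give all locations the same mean wait are called unbiased in [5]. We call a sequence of policies with $W<\infty$ *asymptotically unbiased* if $N(g)/(\lambda W)\to\int gf$ for each continuous $g\ge0$.

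### 3.2 The heavy-traffic constant

The cell problem bounds the routing problem from both sides.

**Proposition 3.1.** *There is a constant $C$, depending only on $m$, such that for each $n$, each continuous $g>0$ and each sequence of policies,*

$$
\liminf\ \delta^2N(g)\ \ge\ \frac4{27}\Big(\eta_n-\frac Cn\Big)^3\Big(\int g^{1/3}f^{2/3}\Big)^3 .
$$

**Proposition 3.2.** *Let $w>0$ be continuous on $[0,1]^2$, and put $\omega=\max w/\min w$. Suppose that for some $n$,*

$$
\frac4{27}\Big(\eta_n+\frac{3\omega+4}{n}\Big)^3\Big(\int\sqrt{f/w}\Big)^2<1 . \tag{3.1}
$$

*Then there is a sequence of policies with $\limsup\delta^2N(g)\le\int gfw$ for all continuous $g\ge0$.*

These policies divide the region into small cells and run the solution of (2.2) in each, with staggered starting times. The vehicles collect the demands that the cells remove.

Together with the results of Sec. 2, the two bounds give the main result.

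**Theorem 3.3.** *Assume A1–A3, and let $\gamma_*=\sqrt{4(\eta^*)^3/27}$.*

*(i) The optimal waiting time is asymptotic to (1.1) with $\gamma=\gamma_*$. That is,*

$$
\lambda\delta^2W^*\to\gamma_*^2\Big(\int f^{2/3}\Big)^3 .
$$

*(ii) Every asymptotically unbiased sequence of policies satisfies*

$$
\liminf\lambda\delta^2W\ge\gamma_*^2\Big(\int f^{1/2}\Big)^2,
$$

*and for some such sequence $\lambda\delta^2W$ converges to this bound.*

*(iii) The constant satisfies $2/(3\sqrt\pi)<\gamma_*<\beta/\sqrt2$.*

## 4. Concluding remarks

The fluid model correctly predicts how the waiting time depends on the load, the fleet size and the demand density, but it gives the wrong constant. However large the backlog becomes, travel is decided at the scale of neighboring demands. Fluctuations at that scale do not average out, and a policy can profit from them.

The main remaining question is the size of $\beta/\sqrt2-\gamma_*$. The recursion (2.2) is too large to solve directly. TD-learning with basis functions taken from (2.3) and the pair function $h$, in the manner of [9], is a natural way to estimate the gain. Renewal arrivals and higher dimensions are not treated here.

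## List of symbols

| Symbol | Meaning |
|---|---|
| $\ell(u)$, $\beta$ | Shortest tour length, and the constant in (2.1) |
| $L,\tau,K$ | Cell side and window length, step length, number of steps |
| $\eta_n,\eta^*,\eta^{\rm F}$ | Cell cost per demand, its limit, and the fluid cost |
| $\mathcal E_p$ | Bellman error at price $p$, (2.4) |
| $\delta$ | Travel distance available per demand |
| $N(g)$, $W$ | Weighted mean backlog, and mean waiting time |

## Appendix A. Tours and their properties

**Lemma A.1.**

*(i) Let $u$ be a finite subset of an open square $B$ of side $s$. If $u$ lies on $m$ rectifiable curves whose total length in $B$ is $D$, then $\ell(u)\le D+(m+8)s$.*

*(ii) Let $B_1,\dots,B_G$ be disjoint open squares of side $s$. If a shortest tour of $x$ has length $D$ in their union, then*

$$
\ell\Big(x\setminus\bigcup_iB_i\Big)\le\ell(x)-D+8sG .
$$

*Proof.* Suppose that all odd-degree vertices of a finite multigraph lie on the boundary of a square of side $s$. Their number is even. Add the whole boundary. Then pair the odd vertices consecutively, and add the boundary arc between each pair. This costs at most $8s$ and makes every degree even. If the result is connected, it has an Euler circuit.

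(i) Keep finitely many maximal arcs of the curves inside $B$ that together cover $u$. At most $2m$ of their endpoints are interior to $B$. Extend each of these to the boundary, at cost at most $s/2$. Now apply the construction above.

(ii) Treat the squares one at a time. If the current closed polygon lies entirely inside $B_i$, no point remains and the claim is immediate. If it misses $B_i$, leave it unchanged. Otherwise delete its arcs inside $B_i$ and apply the construction. The result is connected, since both ends of each deleted arc lie on $\partial B_i$. The parts inside the other open squares are unchanged. ∎

## Appendix B. Error bounds

**Proof of Proposition 2.2.** Let $s=4(p+1)$. Pack $[0,L]^2$ with $\lfloor L/(32s)\rfloor^2$ blocks of side $32s$, and divide each block into $1024$ subsquares of side $s$.

Call a block *sparse* if each of its subsquares contains exactly one point of $A$, and this point is farther than $s/4$ from the boundary of the subsquare. The probability of this event is $(\theta s^2e^{-\theta s^2}/4)^{1024}$, which is bounded away from zero for $\theta\in[\frac12,1]$.

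A tour must enter and leave every subsquare of a sparse block, so its length in the block is at least $512s$. Let $G$ be the number of sparse blocks, and let $r$ be the set of points in them. Lemma A.1(ii) gives

$$
\ell(A)-\ell(A\setminus r)\ge(512s-256s)G=1024(p+1)G .
$$

Since $|r|=1024G$, we obtain $\mathcal E_p(A)\le-1024G$. The result follows on taking expectations. ∎

The next lemma bounds the cost of postponing a set until the following sweep.

**Lemma B.1.** *Let $r\subset[0,L]^2$ be a fixed finite set, and let $A'$ be a Poisson set in $[0,L]^2$ of intensity $\theta\in[\frac12,1]$. Then*

$$
\theta|r|+\mathsf E\big[\ell(r\cup A')-\ell(A')\big]\le5|r| .
$$

*Proof.* Let $d(y)$ be the distance from $y$ to $A'$, with $d(y)=\sqrt2L$ if $A'$ is empty. Adding a round trip to each point of $r$ gives $\ell(r\cup A')\le\ell(A')+2\sum_{y\in r}d(y)$. This inequality also holds when $A'$ is empty.

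For $s<\sqrt2L$, the cell contains a square of diameter $s$ that contains $y$. Hence $\mathsf P\{d(y)>s\}\le e^{-\theta s^2/2}$, and $\mathsf E\,d(y)\le\sqrt{\pi/(2\theta)}\le\sqrt\pi$. Finally, $1+2\sqrt\pi<5$. ∎

**Proof of Proposition 2.3.** Let $j=\lceil n\theta^\circ\rceil$ and $\theta=j\tau$. Then $\theta\in[\frac12,1]$, and $\theta\to\theta^\circ$ as $n\to\infty$.

We use cycles of $2j$ steps, each starting from an empty cell. Let $A$ and $A'$ be the arrivals in the two halves of a cycle. At step $j$ remove $A\setminus r$, where $r$ attains the minimum in $\mathcal E_5(A)$. At step $2j$ remove $r\cup A'$. Remove nothing at the other steps.

The mean cost of a cycle is

$$
L^2\theta(\theta+\tau)+\mathsf E\big[\ell(A\setminus r)+\theta|r|+\ell(r\cup A')\big].
$$

The set $r$ is independent of $A'$. By Lemma B.1, the mean cost is therefore at most

$$
L^2\theta(\theta+\tau)+2\,\mathsf E\,\ell(A)+\mathsf E\,\mathcal E_5(A).
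$$

There are at most $L/(2\theta)$ complete cycles. Any later arrivals are removed at step $K$, at mean total cost $O(L^2)$. Divide by $L^3=n^6$, and apply (2.1) and Proposition 2.2 to obtain

$$
\eta^*\le\frac{\theta^\circ}2+\frac\beta{\sqrt{\theta^\circ}}-\frac q{2\theta^\circ}<\eta^{\rm F}.\qquad∎
$$

**Proof of Proposition 2.4.** Fix a policy for the cell. Say that two demands *meet* if both belong to some $X(k)$. Let $\Phi$ be the sum of $\varphi(\|y-y'\|)$ over all pairs that meet.

A pair that first meets at step $k$ has at least one member in $A(k)$. Since $\varphi$ has unit integral over the plane, these pairs contribute in mean at most

$$
\tau\,\mathsf E|X(k)\setminus A(k)|+\tfrac12\tau^2L^2\le\tau\,\mathsf E|X(k)| .
$$

Hence $\mathsf E\Phi$ is at most the mean holding cost.

For each nonempty $U(k)$, join its points in the order of a shortest tour by $|U(k)|-1$ straight *links*. The links contain no cycle, and their mean total number is at least $n^6-K$. The two ends of a link meet, and a link of length $s$ satisfies $s+\varphi(s)=z+(s-z)^+$. Consequently,

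$$
\mathsf E\sum_kc(X(k),U(k))\ge z(n^6-K)+\mathsf E\Sigma . \tag{B.1}
$$

Here $\Sigma$ is the sum of $(s-z)^+$ over the links, plus the sum of $\varphi$ over the pairs that meet but are not links.

Note that $\frac34<z<1$. Suppose that three demands in some $X(k)$ are within distance $\frac12$ of one another. One of the three pairs is not a link, and it contributes at least $\frac14$ to $\Sigma$. We call such a triple *tight*.

Pack the cell and window with boxes, each the product of a square of side $5$ and an interval $(i,i+1]$ with $i$ an integer. Call a box *crowded* if it receives exactly $1000$ demands, all within distance $\frac14$ of the center of its square. These demands form its *cluster*. The number $G$ of crowded boxes satisfies $\mathsf EG\ge q_1n^6$ for all large $n$, where $q_1>0$ is a constant.

Discard a crowded box if its cluster contains some nonempty $U(k)$. At most $K$ boxes are discarded. We claim that each remaining box accounts for a term of $\Sigma$ of size at least $\frac14$.

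If three demands of the cluster are ever present together, they are tight, and the claim holds. Otherwise, cluster demands are removed at no fewer than $499$ different steps of the box's time interval. At each of these steps some link joins the cluster to a demand outside it. There are two cases.

* One of these links has length at least $2$. It contributes at least $1$ to $\Sigma$.
* All are shorter than $2$. Their outer ends are then at least $499$ distinct demands in the box's square. They are not in the cluster, so they arrived before the interval and are all present at its first step. Divide the square into $225$ subsquares of side $\frac13$. One subsquare contains three of them, and these are tight.

This proves the claim. A link is charged only to boxes in which its ends arrive. Any other pair is charged only to the box in which both members arrive, or to the box in which both are removed. Each term is thus used at most twice, and $\Sigma\ge(G-K)/8$. Now (B.1) gives $\eta^*\ge z+q_1/8$. ∎

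## Appendix C. From the cell to the routing model

Propositions 3.1 and 3.2 involve only the numbers $\eta_n$, and their proofs do not use Proposition 2.1. We begin with two lemmas for the lower bound.

**Lemma C.1.** *Let $D(t)$ be the total distance traveled by time $t$. If $W<\infty$, then $\liminf_{t\to\infty}\mathsf ED(t)/t\le\lambda\delta$.*

*Proof.* Choose times $t\to\infty$ along which $\mathsf E|\mathcal X(t)|$ is bounded. Along these times the number $S(t)$ of services begun satisfies $S(t)/t\to\lambda$ in probability.

By A2, the on-site times $\bar s\sigma_i$, listed in the order in which services begin, are i.i.d. At most $m$ services are in progress at once, so

$$
D(t)\le mt-\bar s\Big(\sum_{i\le S(t)}\sigma_i-m\max_{i\le S(t)}\sigma_i\Big).
$$

By the law of large numbers, the right side divided by $t$ tends to $m-\lambda\bar s=\lambda\delta$ in probability. Since $D(t)/t\le m$, the claim follows. ∎

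**Lemma C.2.** *Suppose that the demands of Sec. 2.1 are served non-anticipatively in continuous time by $m$ vehicles, which may leave the cell and need not serve every demand. Let $H$ be the waiting time accumulated during the window, and let $D$ be the distance traveled inside the open cell during the window. Then*

$$
\mathsf E[H+D]\ge n^6(\eta_n-C/n),
$$

*where $C$ depends only on $m$.*

*Proof.* For $k<K$, let $U(k)$ consist of the demands whose service begins in $((k-1)\tau,k\tau]$. Put $U(K)=X(K)$. This is an admissible controller for the MDP, so its mean cost is at least $n^6\eta_n$.

Rounding to steps adds at most $2\tau$ to each wait, so its mean holding cost is at most $\mathsf EH+2n^5$. By Lemma A.1(i),

$$
\sum_{k<K}\ell(U(k))\le D+(m+8)LK=D+(m+8)n^5 .
$$

Finally, $\mathsf E\,\ell(U(K))=O(L\sqrt{n^6})=O(n^5)$. ∎

**Proof of Proposition 3.1.** Put $\eta'=\eta_n-C/n$, with $C$ from Lemma C.2. We may assume that $\eta'>0$ and $W<\infty$.

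Divide $[0,1]^2$ into a fixed grid of squares $S_j$, with areas $|S_j|$. Let $f_j$ and $g_j$ be the minima of $f$ and $g$ on $S_j$, and put

$$
I=\sum_jg_j^{1/3}f_j^{2/3}|S_j|,\qquad \kappa=\frac3{2\eta'I}.
$$

Define a unit of length $a_j$, a unit of time $b_j$, and a price $\mu$ for travel by

$$
a_j=\kappa\delta\,(g_j/f_j)^{1/3},\qquad b_j=\frac1{\lambda f_ja_j^2},\qquad \mu=\frac1{\lambda(\kappa\delta)^3}.
$$

These satisfy $g_jb_j=\mu a_j$.

Pack $S_j$ with disjoint open cells of side $La_j$. They cover a fraction $1-o(1)$ of $S_j$ as $\delta\to0$. Divide time into windows of length $Lb_j$. Mark each demand at $y\in S_j$ independently with probability $f_j/f(y)$.

In the units $a_j$ and $b_j$, the marked demands arriving in one cell and one window are those of Sec. 2.1. Returning to the original units, Lemma C.2 gives

$$
\mathsf E[g_jH+\mu D]\ge\mu a_j\,n^6\eta' .
$$

The number of cell–window pairs in $S_j$ per unit time is $(1-o(1))\lambda f_j|S_j|/n^6$. Sum over all pairs completed by time $t$, divide by $t$, and apply Lemma C.1. This yields

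$$
N(g)+\mu\lambda\delta\ge(1-o(1))\,\mu\lambda\delta\,\kappa\eta'I .
$$

Since $\mu\lambda\delta^3=\kappa^{-3}$ and $\kappa\eta'I=\frac32$, we obtain

$$
\liminf\delta^2N(g)\ge\tfrac12\kappa^{-3}=\tfrac4{27}(\eta'I)^3 .
$$

Refining the grid completes the proof. ∎

**Proof of Proposition 3.2.** Write $\eta_n=\alpha_n+d_n$, where $\alpha_n$ and $d_n$ are the holding and travel costs per demand under an optimal cell policy. Put

$$
\alpha=\alpha_n+3\omega/n,\qquad d=d_n+4/n .
$$

The arithmetic–geometric mean inequality gives $\alpha d^2\le\frac4{27}(\alpha+d)^3$. Hence (3.1) implies $d\sqrt\alpha\int\sqrt{f/w}<1$.

*Step 1: The policy.* Divide $[0,1]^2$ into a grid of squares. Cut each square into $m$ vertical strips of equal $f$-mass, and give one strip to each vehicle. Each vehicle then receives demands at rate exactly $\lambda/m$.

Consider one vehicle, with strips $S_j$. Let $f_j=\max_{S_j}f$ and $w_j=\min_{S_j}w$. For any sufficiently fine grid there is $\varepsilon>0$ such that, for each vehicle,

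$$
d\sqrt\alpha\sum_j\sqrt{f_j/w_j}\,|S_j|\le\frac{1-2\varepsilon}m,\qquad \sum_jf_j|S_j|\le\frac1m\Big(1+\frac1{2K}\Big). \tag{C.1}
$$

Fix such a grid. Below, $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$ with $n$, $w$ and the grid fixed. Define

$$
b_j=\frac{w_j}{\alpha\lambda\delta^2},\qquad a_j=(\lambda f_jb_j)^{-1/2}=\delta\sqrt{\frac\alpha{f_jw_j}},\qquad \Delta=\tau\max_jb_j .
$$

Note that $\lambda\delta^2\Delta$ is a positive constant.

Cover $S_j$ by a rectangular array of $M_j=O(\delta^{-2})$ cells of side $La_j$, with total area $(1+o(1))|S_j|$. Supplement the real demands of $S_j$ by independent simulated ones, so that the total is Poisson with intensity $\lambda f_j$ on the whole array and the whole time axis. Simulated demands need no service.

Cell $i\in\{1,\dots,M_j\}$ runs the optimal cell policy, in the units $a_j$ and $b_j$, on windows starting at the times $(i/M_j+\mathbb Z)Lb_j$. A demand is *released* when the cell policy removes it. This occurs within time $Lb_j\le K\Delta$ of its arrival.

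The real demands released in $((k-1)\Delta,k\Delta]$ form batch $k$, which is handed to the vehicle at time $k\Delta$. The vehicle serves the batches in order, each by a closed route from a fixed depot.

To build the route, pass through one corner of every cell, row by row. This has length at most $\sum_jM_jLa_j+O(1)$. For each decision $U$ taken by a cell during the period, add a detour of length at most $a_j(\ell(U)+3L)$, where $\ell(U)$ is in cell units. Then shortcut everything except the depot and the real demands.

Let $\xi_k$ be the sum of these length bounds and the on-site times of batch $k$. The batch takes time at most $\xi_k$.

*Step 2: Mean workload.* In array $j$, the times at which a given step of the cell policy is executed form an arithmetic progression with spacing $Lb_j/M_j$. A period of length $\Delta$ contains at most $\nu_j+1$ of them, where $\nu_j=M_j\Delta/(Lb_j)$. We have

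$$
M_j\le K\nu_j,\qquad \nu_jn^6=(1+o(1))\lambda f_j|S_j|\Delta .
$$

Since $LK=n^5$, the mean travel part of $\xi_k$ is at most

$$
\sum_ja_j\big[(\nu_j+1)(n^6d_n+3n^5)+\nu_jn^5\big]+O(1)=d\sum_ja_j\nu_jn^6+O(1).
$$

Now $\lambda\delta/m=1-\rho$ and $(1-\rho)\Delta\to\infty$. By the first inequality in (C.1), the mean travel part is at most $(1-\varepsilon)(1-\rho)\Delta$ for small $\delta$.

The same spacing shows that, on any time interval, the mean number of releases differs from the mean number of arrivals by $O(1)$. Both counts include simulated demands. By the second inequality in (C.1), simulated demands arrive after time zero at rate at most $(1+o(1))\lambda/(2mK)$. The mean number of them that are unreleased at any time $t\ge K\Delta$ is therefore at most $(1+o(1))\lambda\Delta/(2m)$.

It follows that, for $0\le i<k$ and $k\ge K$, batches $i+1,\dots,k$ contain in mean at most

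$$
\frac{\lambda\Delta}m\big(k-i+\tfrac12+o(1)\big)
$$

real demands. Multiplying by $\bar s$ and adding the travel gives, for small $\delta$,

$$
\sum_{l=i+1}^k(\mathsf E\xi_l-\Delta)\le\Delta-(k-i)\,\varepsilon(1-\rho)\Delta . \tag{C.2}
$$

*Step 3: The vehicle's lag.* Define

$$
Z_k=\max_{0\le i\le k}\sum_{l=i+1}^k(\xi_l-\Delta).
$$

By Lindley's recursion, batch $k$ is finished by time $(k+1)\Delta+Z_k$. We bound $Z_k$ by the second-moment argument of Kingman [12].

Let $R_k$ be the size of batch $k$, and let $\zeta_k=\xi_k-\mathsf E\xi_k$. The pair $(R_k,\zeta_k)$ depends only on the demands arriving in $((k-K-1)\Delta,k\Delta]$ and their on-site times. It is thus independent of $\{\zeta_l:l\le k-K-1\}$, and $\mathsf ER_k^2=O(\lambda^2\Delta^2)$.

Up to a constant, $\xi_k$ is a sum of $O(\delta^{-2})$ independent contributions, one from each cell. Each involves $O(1)$ windows, and each window has a Poisson number of demands with mean $n^6$. Each contribution therefore has second moment $O(\delta^2+\bar s^2)$. This is $O(\lambda^{-2})$, because $\delta+\bar s=m/\lambda$. Hence

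$$
\mathsf E\zeta_k^2=O(\delta^{-2}\lambda^{-2})=O(\delta^2\Delta^2).
$$

For each residue $i$ modulo $K+1$, set $Z^i_0=0$ and

$$
Z^i_k=\big(Z^i_{k-1}+\zeta_k\mathbf 1\{k\equiv i\}-\delta^{3/2}\Delta\big)^+,\qquad Z'_k=\sum_iZ^i_k .
$$

Since $\lambda$ is bounded away from zero, $(K+1)\delta^{3/2}\le\varepsilon(1-\rho)$ for small $\delta$. Then (C.2) gives $Z_k\le\Delta+Z'_k$ for $k\ge K$.

The increment in the recursion for $Z^i_k$ is independent of $Z^i_{k-1}$, so

$$
\mathsf E(Z^i_k)^2\le\mathsf E(Z^i_{k-1})^2-2\delta^{3/2}\Delta\,\mathsf EZ^i_{k-1}+O(\delta^2\Delta^2).
$$

Summing over $k$ shows that the long-run average of $\mathsf EZ'_k$ is $O(\delta^{1/2}\Delta)$. Moreover, for $k>K$,

$$
Z'_k\le Z'_{k-K-1}+\sum_{l=k-K}^k|\zeta_l| .
$$

The first term on the right is independent of $R_k$. Applying the Cauchy–Schwarz inequality to the others shows that the long-run average of $\mathsf E[R_kZ'_k]/\Delta$ is

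$$
O(\delta^{1/2}\lambda\Delta)=o(\delta^{-2}). \tag{C.3}
$$

*Step 4: Waiting times.* In one cell and window, the total wait before release has mean at most $b_j\alpha_nn^6$. After release, a demand in batch $k\ge K$ waits at most $2\Delta+Z_k\le3\Delta+Z'_k$. Since $\Delta\le\omega b_j/n$,

$$
b_j\alpha_n+3\Delta\le b_j\alpha=\frac{w_j}{\lambda\delta^2}.
$$

Using (C.3) and summing over the strips of all vehicles, we obtain

$$
\delta^2N(g)\le\sum_j\big(\max_{S_j}g\big)f_jw_j|S_j|+o(1)\max g ,
$$

where the term $o(1)$ does not depend on $g$. The sum tends to $\int gfw$ as the grid is refined. Refining it sufficiently slowly as $\delta\to0$ completes the proof. ∎

**Proof of Proposition 2.1.** Take $m=1$, $\bar s=0$ and $f=g=1$. Apply Proposition 3.2 with index $n'$ and any constant $w>\frac4{27}(\eta_{n'}+7/n')^3$. Apply Proposition 3.1 with index $n$ to the resulting policies. This gives

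$$
\eta_n-C/n\le\eta_{n'}+7/n'\qquad\text{for all } n,n'.
$$

Exchanging $n$ and $n'$ shows that $|\eta_n-\eta_{n'}|=O(1/n+1/n')$, which proves both claims. ∎

**Proof of Theorem 3.3.** Part (iii) follows from Propositions 2.3 and 2.4, because

$$
\tfrac4{27}(\eta^{\rm F})^3=\frac{\beta^2}2,\qquad \tfrac4{27}z^3=\frac4{9\pi}.
$$

Letting $n\to\infty$ in Proposition 3.1 gives, for every sequence of policies and every continuous $g>0$,

$$
\liminf\delta^2N(g)\ge\gamma_*^2\Big(\int g^{1/3}f^{2/3}\Big)^3. \tag{C.4}
$$

Next let $w>0$ be continuous, with $\gamma_*\int\sqrt{f/w}=1$. For each $\varepsilon>0$, the function $(1+\varepsilon)w$ satisfies (3.1) when $n$ is large. A diagonal argument gives policies with

$$
\limsup\delta^2N(g)\le\int gfw\qquad\text{for all continuous } g\ge0. \tag{C.5}
$$

It suffices to diagonalize over a countable dense set of functions that includes $1$, since $|N(g)-N(g')|\le N(1)\max|g-g'|$.

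For (i), take $g=1$ and $w=\gamma_*^2(\int f^{2/3})^2f^{-1/3}$. The bounds (C.4) and (C.5) then coincide.

The lower bound in (ii) follows from (C.4) with $g=f^{-1/2}$, since an asymptotically unbiased sequence has $N(f^{-1/2})/(\lambda W)\to\int f^{1/2}$.

To attain it, take the constant $w=\gamma_*^2(\int f^{1/2})^2$. The bounds (C.4) and (C.5) now coincide for every positive multiple of $f^{-1/2}$. Given a continuous $g\ge0$, choose such a multiple $\bar g\ge g$. Then $N(g)\ge N(\bar g)-N(\bar g-g)$. Applying (C.5) to both $g$ and $\bar g-g$ yields

$$
\delta^2N(g)\to w\int gf .
$$

These policies are therefore asymptotically unbiased, and $\lambda\delta^2W\to w$. ∎

## References

1. D. Aldous and M. Krikun. Percolating paths through random points. *ALEA*, 1, 2006.
2. L. Baty, K. Jungel, P. Klein, A. Parmentier, and M. Schiffer. Combinatorial optimization-enriched machine learning to solve the dynamic vehicle routing problem with time windows. *Transportation Science*, 58, 2024.
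3. J. Beardwood, J. H. Halton, and J. M. Hammersley. The shortest path through many points. *Proc. Cambridge Philos. Soc.*, 55, 1959.
4. D. J. Bertsimas and G. van Ryzin. A stochastic and dynamic vehicle routing problem in the Euclidean plane. *Oper. Res.*, 39, 1991.
5. D. J. Bertsimas and G. van Ryzin. Stochastic and dynamic vehicle routing with general demand and interarrival time distributions. *Adv. Appl. Probab.*, 25, 1993.
6. M. Blanchard, A. Jacquillat, and P. Jaillet. Probabilistic bounds on the $k$-traveling salesman problem and the traveling repairman problem. *Math. Oper. Res.*, 49, 2024.
7. F. Bullo, E. Frazzoli, M. Pavone, K. Savla, and S. L. Smith. Dynamic vehicle routing for robotic systems. *Proc. IEEE*, 99, 2011.
8. A. Bušić and S. Meyn. Approximate optimality with bounded regret in dynamic matching models. arXiv:1411.1044.
9. W. Chen, D. Huang, A. A. Kulkarni, J. Unnikrishnan, Q. Zhu, P. Mehta, S. Meyn, and A. Wierman. Approximate dynamic programming using fluid and diffusion approximations with applications to power management. arXiv:1307.1759, 2013.
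10. A. Frieze and W. Pegden. Separating subadditive Euclidean functionals. *Random Structures Algorithms*, 51, 2017.
11. R. M. Karp. Probabilistic analysis of partitioning algorithms for the traveling-salesman problem in the plane. *Math. Oper. Res.*, 2, 1977.
12. J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49, 1962.
13. S. Meyn. Stability and asymptotic optimality of generalized MaxWeight policies. *SIAM J. Control Optim.*, 47, 2009.
14. M. Pavone, E. Frazzoli, and F. Bullo. Adaptive and distributed algorithms for vehicle routing in a stochastic and dynamic environment. *IEEE Trans. Automat. Control*, 56, 2011.
15. J. M. Steele. *Probability Theory and Combinatorial Optimization*. SIAM, 1997.
16. P. Whittle. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.*, 25A, 1988.
17. H. Xu. *Optimal Policies for Stochastic and Dynamic Vehicle Routing Problems*. PhD thesis, MIT, 1995.
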